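# A deterministic subcubic algorithm for minimum cost perfect matching in general graphs with real costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dual forest algorithm solves the assignment problem in $O(n^3)$ time, and Papamanthou, Paparrizos, Samaras and Stergiou [Discrete Optim. 5 (2008) 605–614] constructed examples on which it needs its full number of iterations. For arbitrary real costs, the Hungarian method and the blossom algorithm have had the same cubic bound since the 1970s. We show that the exponent 3 can be lowered, even for nonbipartite graphs and without randomization. A minimum cost perfect matching in a graph with $n$ vertices and arbitrary real costs is computed deterministically in $O(n^{2.917})$ time, where additions, subtractions, comparisons and halvings of real numbers have unit cost. With random sampling the expected time is $n^{8/3}\log^{O(1)}n$. The algorithm solves a sequence of sparse problems, whose dual solutions may be exterior points of the full dual problem. Order statistics of these points then confine almost all augmentations to sparse subgraphs.

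*MSC:* 90C27; 90C35; 68Q25

*Keywords:* Weighted matching; Assignment problem; Exterior points; Strongly polynomial algorithm; Worst case complexity

## 1. Introduction

The minimum cost perfect matching problem is a central problem of combinatorial optimization, and the Assignment Problem (AP) is its bipartite case. Schrijver [1] surveys the algorithms for both. Edmonds [2] gave the first polynomial algorithm for general graphs, and Gabow [3] and Lawler [4] implemented it in $O(n^3)$ time. For $n$ vertices and $m$ edges, Gabow [5] later obtained $O(nm+n^2\log n)$, which is still cubic on dense graphs.

Faster methods exist when the costs are integers of magnitude at most $C$. Scaling algorithms [6,7] reach $O(m\sqrt n\log(nC))$ time, and there is an algebraic algorithm whose time is nearly linear in $C$ [8]. Almost linear time is possible for the AP with polynomially bounded integer costs [9]. Unweighted matching in general graphs has recently been solved in $m^{1+o(1)}$ time [10] and, independently, in $n^{2+o(1)}$ time [11]. For real costs, the classical bounds have been broken for single source shortest paths, by randomized algorithms [12,13], and for all pairs shortest paths [14,15]. We know of no published $O(n^{3-\varepsilon})$ algorithm for matching with real costs, for any fixed $\varepsilon>0$.

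Papamanthou et al. [16] studied the cubic bound from below. They gave cost matrices on which the dual forest algorithm of Achatz et al. [17] performs $n(n-1)/2$ iterations, and they found experimentally that two other exterior point algorithms behave almost identically on them. Their examples force a starting solution with $n-1$ isolated nodes, after which each stage removes only one such node. The blossom algorithm has the same structure: it performs $\Theta(n)$ searches, each of which may examine $\Theta(n^2)$ edges. Must every deterministic algorithm have essentially cubic worst case examples?

The purpose of this paper is to answer this question in the negative. We allow additions, subtractions, comparisons and halvings of real numbers at unit cost, together with the usual operations on integers of $O(\log n)$ bits. The notation $\tilde O$ hides powers of $\log n$. In this model we find a minimum cost perfect matching of a general graph in

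$$\tilde O(n^{35/12})\ \text{ time deterministically, and in }\ \tilde O(n^{8/3})\ \text{ expected time with randomization.}$$

The algorithm is not of simplex type, but exterior points are its main tool. It computes $T$ dual vectors such that each edge is violated by only $O(\log n)$ of them. From these it derives upper bounds on the dual variables, at levels $j=1,2,4,\dots,T/4$. At level $j$ only $\tilde O(jn^2/T)$ edges matter, and only $\tilde O(n/j)$ vertices remain unmatched. Each level therefore costs $\tilde O(n^3/T)$.

Several ingredients come from earlier work. The exterior points are produced by Clarkson's reweighting method [18]. Assadi [19] applied that method to approximate matching, and his algorithm is the closest precedent for our first phase. Lemma 5 is the standard $\varepsilon$-net argument [20]. The general derandomization of Clarkson's method [21] takes time exponential in the dimension, which is $\Theta(n)$ here. Our deterministic nets instead combine Fredman's device of sorting cost differences [22] with greedy vector balancing. Small and large blossoms are distinguished in [7], and odd cycles are left unshrunk in the half-integral algorithm of [23]. Our upper bounds are related to rank estimates in statistics [24], and we compute them from an unbalanced transportation problem, working on its small side as in [25]. Trading the size of the dual changes against the number of unmatched vertices is familiar from scaling [6]. The main new steps are the deterministic nets (Lemma 4) and a form of this trade-off that does not depend on the magnitudes of the costs (Lemmas 7 and 8).

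Section 2 fixes the notation and describes the algorithm. Section 3 constructs the objects that it uses. Correctness and the running time are established in Section 4. Section 5 lists some consequences, and Section 6 concludes.

## 2. Basic definitions

### 2.1. Mathematical formulation

Let $V$ be the vertex set, with $n=|V|$ even. We may assume that $n$ is a power of two, by adding disjoint edges of cost zero. We may also assume that the edge set $E$ consists of all pairs, by giving each missing edge the cost $1+2\sum_e|c_e|$. An optimal solution uses such an edge only if the given graph has no perfect matching.

Edmonds' formulation [2] is

$$\text{(P)}\qquad \min\sum_{e\in E}c_ex_e\quad\text{s.t.}\quad \sum_{e\ni v}x_e=1\ \ (v\in V),\qquad \sum_{e\subseteq B}x_e\le\frac{|B|-1}{2}\ \ (|B|\text{ odd}),\qquad x\ge0 .$$

With dual variables $y_v$ and $z_B$, the reduced cost of an edge is

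$$s_{uv}=c_{uv}-y_u-y_v+\sum_{B\supseteq\{u,v\}}z_B, \tag{1}$$

and the dual problem is

$$\text{(D)}\qquad \max\sum_vy_v-\sum_B\frac{|B|-1}{2}z_B\quad\text{s.t.}\quad s\ge0,\quad z\ge0 .$$

A *state* $(M,\Omega,y,z)$ consists of a matching $M$, a laminar family $\Omega$ of blossoms of $M$ with their defining odd cycles, a vector $y\in\mathbb R^V$, and numbers $z_B\ge0$ that vanish outside $\Omega$. We require $s_e=0$ on $M$ and on the edges of the defining cycles. Every blossom $B$ contains exactly $(|B|-1)/2$ edges of $M$.

A vertex not covered by $M$ is *exposed*, and an edge with $s_e<0$ is *violated*. A state is *feasible on* $F\subseteq E$ if it violates no edge of $F$. Thus a state with a violated edge gives an exterior point of (D). We write $c(F)$, $s(F)$ and $y(U)$ for sums over a set, $V(M)$ for the set of covered vertices, and $\triangle$ for symmetric difference.

**Lemma 1.** *For every state $(M,\Omega,y,z)$ and every matching $M'$,*

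$$c(M')-c(M)\ \ge\ s(M'\setminus M)+y(V(M'))-y(V(M)).$$

**Proof.** Sum (1) over $M'$. Since $M'$ has at most $(|B|-1)/2$ edges inside $B$, we get

$$c(M')\ge s(M')+y(V(M'))-\sum_Bz_B\frac{|B|-1}{2}.$$

For $M$ this relation holds with equality, and $s$ vanishes on $M$. Subtracting gives the result. □

In particular, if a state is feasible on $E$ and its matching is perfect, then that matching is optimal.

### 2.2. Edmonds' search

We use the following known facts about a search from a single root; see [7, Section 2.2] for the procedure and [5] for its implementation with real costs.

Suppose that a state is feasible on $F$, where $F$ includes the matching and the edges of the blossom cycles. Let $r$ be an exposed vertex from which $F$ contains an augmenting path. The *search from $r$* grows an alternating tree of edges with zero reduced cost, in the graph obtained by contracting the maximal blossoms. Its grow, shrink, expand and dual adjustment steps all preserve a state that is feasible on $F$. A blossom has $z_B=0$ at the moment when it is shrunk. Dual variables change only inside the tree, and $r$ is the only exposed vertex in the tree. The search ends by augmenting along a path from $r$ to another exposed vertex. It takes $O(|F|+n\log n)$ time.

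From now on $T$ is a power of two with $4\le T\le n^{1/3}$. A blossom is *small* if it has at most $T$ vertices, and *large* otherwise. A state is *small* if all its blossoms are small. We need two variants of the search.

**Lemma 2.** (a) *If $F$ contains a perfect matching, then a small state that is feasible on $F$ and has at most $n/T$ exposed vertices can be computed in $\tilde O(n|F|)$ time.*

(b) *Let $p\in\mathbb R^V$. Suppose that a state has $\rho$ exposed vertices, satisfies $y\le p$, and is feasible on a set $F$ that includes its matching and blossom cycles. In $\tilde O(\rho(|F|+n))$ time, using only edges of $F$, it can be transformed into a state that is feasible on $F$, satisfies $y\le p$, and has $y_v=p_v$ at every exposed vertex.*

**Proof.** (a) Start with $M=\Omega=\emptyset$ and $y_v=\frac12\min_ec_e$. Between searches we maintain that every large blossom is maximal, has $z_B=0$, and contains an exposed vertex. As long as there is an exposed vertex $r$ outside the large blossoms, search from $r$. An augmenting path from $r$ exists because $F$ contains a perfect matching. The existing large blossoms never enter the tree.

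Suppose that the search shrinks a large blossom $B$. Stop at once, so that $z_B=0$, and exchange matched and unmatched edges along the even alternating path from $r$ to the base of $B$. The blossoms on this path receive new bases, as in an augmentation. We obtain a state in which the base of $B$ is exposed.

Otherwise the search augments. If the augmenting path ends in a large blossom, delete that blossom from $\Omega$. No reduced cost changes, and its subblossoms are small.

In both cases the invariant is preserved, and fewer exposed vertices lie outside the large blossoms. So there are at most $n$ searches. At the end the exposed vertices lie in distinct, disjoint large blossoms, and hence number at most $n/T$. Delete these blossoms from $\Omega$.

(b) Attach to every $v\in V$ a new exposed vertex $v'$, with $y_{v'}=0$, by an edge of cost $p_v$. Feasibility on this edge means $y_v\le p_v$. As long as some exposed $r\in V$ has $y_r<p_r$, search from $r$. This is possible because $rr'$ is an augmenting path. If the search augments to a new vertex $w'$, remove $ww'$ from the matching. This edge lies in no blossom, so we still have a state, in which $w$ is exposed and $y_w=p_w$. All other vertices that remain exposed keep their dual variables. Each search therefore decreases the number of exposed $v\in V$ with $y_v<p_v$, and $\rho$ searches suffice. □

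### 2.3. The algorithm

The algorithm uses three kinds of objects.

*Nets.* A *net* of $F\subseteq E$ is a set $N\subseteq F$ such that every small state that is feasible on $N$ violates at most $4|F|/T$ edges of $F$. The first phase of the algorithm has $T$ rounds. Round $t$ computes a small state $(M^t,\Omega^t,y^t,z^t)$ that is feasible on a union of nets.

*Offsets.* A *slot* is a pair $g=(t,k)$ with $1\le t,k\le T$, and its mirror image is $\bar g=(t,T+1-k)$. Every vertex $v$ gives two *items*, $+v$ and $-v$. For $g=(t,k)$ put

$$Y_{+v,g}=y^t_v,\qquad Y_{-v,g}=-y^t_v .$$

Real numbers $\kappa_g$ are *balanced offsets* if each of the $2n$ items $a$ has a set $X_a$ of exactly half of the slots, such that the following hold.

- (B1) $Y_{ag}-\kappa_g\ge Y_{ah}-\kappa_h$ whenever $g\in X_a$ and $h\notin X_a$.
- (B2) The slot $(t,k)$ is missing from exactly $(2k-1)n/T$ of the sets $X_a$.
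- (B3) $\kappa_{\bar g}=-\kappa_g$ for every slot $g$.

Informally, $\kappa_{t,1},\dots,\kappa_{t,T}$ are evenly spaced quantiles of the deviations of the items from their medians in round $t$.

*Caps.* For $j=1,2,4,\dots,T/4$, the *cap* $p^j_v$ is the $(T^2/2-jT)$-th largest of the $T^2$ numbers $y^t_v-\kappa_{t,k}$, counted with multiplicity. Hence

$$\bigl|\{(t,k):y_v^t-\kappa_{t,k}>p_v^j\}\bigr|\ \le\ \frac{T^2}{2}-jT\ \le\ \bigl|\{(t,k):y_v^t-\kappa_{t,k}\ge p_v^j\}\bigr|. \tag{2}$$

The caps are nondecreasing in $j$. Define

$$E_j=\{uv\in E:\ c_{uv}<p_u^j+p_v^j\},\qquad H=M^1\cup\dots\cup M^T.$$

To break ties, the last phase uses the costs $c'_e=c_e-\eta$ for $e\in H$ and $c'_e=c_e$ otherwise, where $\eta>0$ is sufficiently small. We keep $\eta$ symbolic: a number $\alpha+\alpha'\eta$ is stored as a pair, and pairs are compared lexicographically. A perfect matching that is optimal for $c'$ is then optimal for $c$.

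**Algorithm 1** EXTERIOR_MATCHING$(c,T)$

```
 1: fix a perfect matching M^0 and set ν(e) = 0 for all edges e;
 2: for t = 1, ..., T do
 3:    find a net N_i of each nonempty class F_i = {e : ν(e) = i};
 4:    get (M^t, Ω^t, y^t, z^t) from Lemma 2(a) with F = M^0 ∪ N_0 ∪ N_1 ∪ ...;
 5:    increase ν(e) by one for every edge e violated by this state;
 6: end for
 7: compute balanced offsets, the caps p^j, the set H and the costs c';
 8: set M = Ω = Ø and y_v = min{p^1_v, (min_e c'_e)/2} for all v;
 9: for j = 1, 2, 4, ..., T/4 do
10:    apply Lemma 2(b) with costs c', F = E_j ∪ H and p = p^j;
11: end for
12: search on E with costs c' until M is perfect, and return M;
```

## 3. Methodology

Put $\beta=1+\log_2n$ and $\lambda=2\beta+3$. We first record what the nets achieve.

**Lemma 3.** *Every edge is violated in at most $\lambda$ of the $T$ rounds.*

**Proof.** A round violates at most a fraction $4/T$ of each class $F_i$. It therefore multiplies $\sum_e2^{\nu(e)}$ by at most $1+4/T$. The sum starts below $n^2/2$, so it stays below $\exp(4)\,n^2/2<32n^2=2^\lambda$. □

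In particular, there are only $O(\log n)$ nonempty classes in any round.

A net must work for exponentially many patterns of violated edges. The next construction controls all of them through a second moment, each term of which depends on $y$ only through the positions of two thresholds in fixed sorted lists.

**Lemma 4.** *Suppose that $T^{12}\beta^4\le n$. For every $F\subseteq E$, a net with at most $\beta n^2/T^2$ edges can be computed deterministically in $\tilde O(n^2T^{10})$ time.*

**Proof.** If $|F|\le n^2/T^2$, take $N=F$. Assume that $|F|>n^2/T^2$, and put $b=T^3$ and $\ell=T^5$.

*Step 1: the form of the net.* Partition $V$ into groups of $\ell$ vertices. Orient each edge of $F$ arbitrarily, from a tail to a head. For each tail $u$ and each group, split the edges from $u$ into that group into at most $\beta$ *lists* whose sizes are powers of two. We identify a list with its set of heads, remembering its tail.

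Put all lists with fewer than $b$ edges into $N$. Call the other lists *long*. Divide each long list $\Lambda$ into $b$ blocks $\Lambda_1,\dots,\Lambda_b$ of equal size. From each block we shall pick one head $\pi_i$ and put its edge into $N$. Every list contributes at most $b$ edges, so

$$|N|\le n\cdot\frac n\ell\cdot\beta b=\frac{\beta n^2}{T^2}.$$

Writing $[\,\cdot\,]$ for the indicator of a statement, define

$$\xi_{\Lambda,i}(w)=[w=\pi_i]-\frac{[w\in\Lambda_i]}{|\Lambda_i|}.$$

This vector is supported on $\Lambda_i$ and has Euclidean norm at most 1. Its average over the possible picks $\pi_i$ is zero.

*Step 2: the picks.* Set $c_{uu}=0$. For each ordered pair $(w,w')$ of vertices in the same group, possibly equal, sort all $u\in V$ by increasing $c_{uw'}-c_{uw}$. Call this the $(w,w')$-order. Each vertex lies in $\beta$ dyadic intervals of this order, and each initial segment is a disjoint union of at most $\beta$ dyadic intervals.

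Consider vectors with coordinates $(w,w',w'',I',I'')$. Here $w,w',w''$ lie in one group, $I'$ is a dyadic interval of the $(w,w')$-order, and $I''$ is a dyadic interval of the $(w,w'')$-order. For block $i$ of a long list $\Lambda$ with tail $u$, let $\Gamma_{\Lambda,i}$ be the vector with entries

$$[w\in\Lambda]\ \xi_{\Lambda,i}(w')\Bigl(\sum_{i'<i}\xi_{\Lambda,i'}(w'')\Bigr)\,[u\in I']\,[u\in I'']. \tag{3}$$

The blocks of a list are disjoint, so $\|\Gamma_{\Lambda,i}\|^2\le|\Lambda|\,b\,\beta^2$.

Process the long lists one after another, and the blocks of each list in order. With the earlier picks fixed, $\Gamma_{\Lambda,i}$ has average zero over the choices of $\pi_i$. Choose $\pi_i$ so that $\Gamma_{\Lambda,i}$ has nonpositive inner product with the sum of all earlier vectors. The final sum $\Gamma$ then satisfies

$$\|\Gamma\|^2\le\sum_{\Lambda,i}\|\Gamma_{\Lambda,i}\|^2\le b^2\beta^2|F|. \tag{4}$$

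We keep the nonzero entries of the running sum in a balanced search tree. Multiplied by $\ell^2$, they are integers of $O(\log n)$ bits. The inner product has the form $\sum_{w'}\xi_{\Lambda,i}(w')A(w')$, where $A(w')$ does not depend on $\pi_i$ and is a sum of at most $\ell^2\beta^2$ terms. So we take for $\pi_i$ a minimizer of $A$ on $\Lambda_i$. Choosing the pick and updating the sum cost $\tilde O(|\Lambda_i|\ell^2)$. Together with the sorting, the total time is $\tilde O(n^2\ell^2)=\tilde O(n^2T^{10})$.

*Step 3: a bound for every $y$.* Fix any $y\in\mathbb R^V$. For each $u$, order the vertices $w$ by increasing $c_{uw}-y_w$, breaking ties by a fixed numbering of $V$. Write $w'\preceq_uw$ if $w'$ comes no later than $w$. For fixed $w$ and $w'$, this relation says that $c_{uw'}-c_{uw}$ is less than, or at most, $y_{w'}-y_w$, where the choice between the two does not depend on $u$. Hence $\{u:w'\preceq_uw\}$ is an initial segment of the $(w,w')$-order. Fix a decomposition of each such segment into at most $\beta$ dyadic intervals.

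For a long list $\Lambda$ with tail $u$, put

$$\delta_{\Lambda,i}(w)=\sum_{w'\preceq_uw}\xi_{\Lambda,i}(w'),\qquad Q_\Lambda=\sum_{w\in\Lambda}\Bigl(\sum_{i=1}^b\delta_{\Lambda,i}(w)\Bigr)^2 .$$

Since $|\delta_{\Lambda,i}(w)|\le1$,

$$\sum_\Lambda Q_\Lambda\le b|F|+2\sum_\Lambda\sum_{w\in\Lambda}\sum_{i'<i}\delta_{\Lambda,i}(w)\,\delta_{\Lambda,i'}(w).$$

By (3), the triple sum equals the sum of those entries of $\Gamma$ for which $I'$ and $I''$ belong to the fixed decompositions. There are at most $(n/\ell)\ell^3\beta^2$ such entries. By (4) and the Cauchy–Schwarz inequality, their sum is at most $b\beta^2\ell\sqrt{n|F|}$. This is at most $b|F|$, because $|F|>n^2/T^2\ge n\ell^2\beta^4$. Therefore

$$\sum_\Lambda Q_\Lambda\le3b|F|. \tag{5}$$

*Step 4: the net property.* Take a small state that is feasible on $N$, and apply Step 3 to its vector $y$. Call a list *spoiled* if one of its heads shares a blossom with its tail. Each tail has at most $T$ spoiled lists. So the spoiled lists contain at most $nT\ell=nT^6\le|F|/T$ edges in all.

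Lists that are not long lie in $N$ and have no violated edges. Let $\Lambda$ be a long unspoiled list with tail $u$, and let $k_\Lambda$ be its number of violated edges. On this list $s_{uw}=c_{uw}-y_w-y_u$. The violated edges are thus the first $k_\Lambda$ in the order $\preceq_u$, and none of them was picked. If $w$ is the head of the $q$-th one, then $\sum_i\delta_{\Lambda,i}(w)=-qb/|\Lambda|$. It follows that

$$Q_\Lambda\ge\frac{b^2k_\Lambda^3}{3|\Lambda|^2}.$$

Sum over the long unspoiled lists. Hölder's inequality and (5) give

$$\sum_\Lambda k_\Lambda\le\Bigl(\sum_\Lambda\frac{k_\Lambda^3}{|\Lambda|^2}\Bigr)^{1/3}\Bigl(\sum_\Lambda|\Lambda|\Bigr)^{2/3}\le\Bigl(\frac9b\Bigr)^{1/3}|F|\le\frac{3|F|}{T}.$$

Including the spoiled lists, at most $4|F|/T$ edges of $F$ are violated. □

Random sampling gives smaller nets.

**Lemma 5.** *There is an absolute constant $K$ such that $\lceil KnT\ln n\rceil$ independent uniform draws from a nonempty set $F\subseteq E$ form a net of $F$ with probability at least $1-n^{-2}$.*

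**Proof.** A laminar family of blossoms is described by a rooted forest with at most $2n$ nodes, so there are $n^{O(n)}$ such families. For a fixed family, the reduced costs are fewer than $n^2$ affine functions of at most $2n$ variables, and they have $n^{O(n)}$ sign patterns. Hence only $n^{O(n)}$ sets occur as the violated set of a state. A fixed set with more than $4|F|/T$ edges of $F$ is missed by the sample with probability at most $n^{-4Kn}$. The union bound completes the proof. □

It remains to construct the offsets.

**Lemma 6.** *For arbitrary $y^1,\dots,y^T\in\mathbb R^V$, balanced offsets exist and can be computed deterministically in $\tilde O(nT^5)$ time.*

**Proof.** We first obtain (B1) and (B2). For $S=1,2,4,\dots,T$ we solve a coarser problem, with slots $(t,k)$ for $1\le t\le T$ and $1\le k\le S$. Each $X_a$ must contain half of these slots and satisfy (B1), and the slot $(t,k)$ must be missing from $(2k-1)n/S$ of the sets. The cardinality requirements form a transportation problem with unit capacities. It is feasible, since we may send $1-(2k-1)/(2S)$ from every item to the slot $(t,k)$.

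We maintain (B1) and the sizes of the sets $X_a$ throughout. A slot has an *excess* if it lies in too many sets, and a *deficit* if it lies in too few. For $S=1$, start with $\kappa=0$ and let each item take $T/2$ slots of largest value. The total excess is at most $nT$. To pass from $S$ to $2S$, replace $(t,k)$ by two copies $(t,2k-1)$ and $(t,2k)$, which inherit its offset and its memberships. Each copy misses its requirement by $n/(2S)$, so the total excess is again at most $nT$.

We remove one unit of excess as follows. Form a digraph on the slots, with an arc $g\to h$ for each item $a$ such that $g\in X_a$ and $h\notin X_a$. The length of this arc is $(Y_{ag}-\kappa_g)-(Y_{ah}-\kappa_h)$, which is nonnegative by (B1). Choose a slot with an excess. Since the transportation problem is feasible, a slot with a deficit is reachable from it. Find a shortest path to such a slot, and let $d(g)$ be the distance to $g$, truncated at the length of this path.

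Replace every $\kappa_g$ by $\kappa_g-d(g)$. All lengths remain nonnegative, and those on the path become zero. For each arc $g\to h$ of the path, replace $g$ by $h$ in the set of the corresponding item. Two arcs of the same item cannot be consecutive, so its exchanges involve distinct slots. Only slots of equal value are exchanged, so (B1) is preserved. The total excess falls by one.

For each ordered pair $(g,h)$, keep the items that give an arc $g\to h$ in a heap with key $Y_{ag}-Y_{ah}$. These keys do not depend on $\kappa$. Building the heaps takes $\tilde O(nT^4)$ time for each $S$. Dijkstra's algorithm then takes $O(T^4)$ time. The path has at most $T^2$ arcs, and each exchange affects $O(T^2)$ heaps. Thus one unit of excess costs $\tilde O(T^4)$, and the total time is $\tilde O(nT^5)$.

We now enforce (B3) without changing the sets $X_a$. For a vector $f$ indexed by the slots, let $\operatorname{top}(f)$ be the sum of its $T^2/2$ largest entries. Let $m_g$ be the number of sets containing $g$. By (B2), $m_g+m_{\bar g}=2n$. Define the convex function

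$$\Phi(\kappa)=\sum_gm_g\kappa_g+\sum_a\operatorname{top}(Y_a-\kappa),$$

where $Y_a=(Y_{ag})_g$. For every $\kappa$ we have $\Phi(\kappa)\ge\sum_a\sum_{g\in X_a}Y_{ag}$, with equality exactly when (B1) holds. So the computed vector $\kappa$ minimizes $\Phi$, and every minimizer satisfies (B1).

Put $\kappa'_g=-\kappa_{\bar g}$. Then $Y_{ag}-\kappa'_g=-(Y_{-a,\bar g}-\kappa_{\bar g})$, where $-a$ is the other item of the same vertex. Using $\operatorname{top}(-f)=\operatorname{top}(f)-\sum_gf_g$ and $\sum_aY_{ag}=0$, we get

$$\Phi(\kappa')=-\sum_g(2n-m_g)\kappa_g+\sum_a\operatorname{top}(Y_a-\kappa)+2n\sum_g\kappa_g=\Phi(\kappa).$$

By convexity, $(\kappa+\kappa')/2$ is also a minimizer. It satisfies (B1), (B2) and (B3). □

## 4. Proof of correctness

Two properties of the caps lead to the main theorem. They are low enough to exclude most edges, and high enough to let most vertices be matched. In both lemmas $j\in\{1,2,4,\dots,T/4\}$ is fixed, and we write $p$ for $p^j$.

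**Lemma 7.** $|E_j|=O\bigl((j+\lambda)\,n^2/T\bigr)$.

**Proof.** The states of the first phase are small. Hence at most $nT^2\le n^2/T$ edges have both ends in a common blossom of some $\Omega^t$. Set these edges aside. Fix a vertex $u$, and let $D$ be the set of vertices joined to $u$ by the remaining edges of $E_j$. We may assume that $D\neq\emptyset$. Put

$$Z=\{(t,k):\ \kappa_{t,k}\le y_u^t-p_u\}.$$

By (2), $|Z|\ge T^2/2-jT$. We show that $X_{-v}$ is close to $Z$ for every $v\in D$, and then that few sets can be this close to $Z$.

Let $v\in D$, and put $U=\{g:\ Y_{-v,g}-\kappa_g>-p_v\}$. By (B3), a slot $g=(t,k)$ lies in $U$ exactly when $y_v^t-\kappa_{\bar g}<p_v$. So (2) gives $|U|\le T^2/2+jT$. By (B1), one of the sets $U$ and $X_{-v}$ contains the other. Since $|X_{-v}|=T^2/2$, it follows that $|U\setminus X_{-v}|\le jT$.

Suppose that $uv$ is not violated in round $t$. No blossom contains both ends, so

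$$y_u^t+y_v^t\le c_{uv}<p_u+p_v.$$

For $(t,k)\in Z$ we then have $\kappa_{t,k}\le y^t_u-p_u<p_v-y_v^t$, which means that $(t,k)\in U$. By Lemma 3, $|Z\setminus U|\le\lambda T$. Therefore $|Z\setminus X_{-v}|\le(j+\lambda)T$, and

$$|X_{-v}\triangle Z|=|X_{-v}|-|Z|+2\,|Z\setminus X_{-v}|\le(3j+2\lambda)T. \tag{6}$$

Now fix a round $t$. By (B2), for each $k<T$ some set contains $(t,k)$ and misses $(t,k+1)$. So (B1) gives $\kappa_{t,k}\le\kappa_{t,k+1}$. Hence there is a $k_0\in\{0,\dots,T\}$ such that $(t,k)\in Z$ exactly when $k\le k_0$.

For convenience, regard a pair $(t,k)$ with $k\le0$ as belonging to $Z$ and to every $X_a$, and a pair with $k>T$ as belonging to none of them. For every integer $k$, the number of sets $X_a$ that miss $(t,k)$ is then $(2k-1)n/T$, truncated to the interval $[0,2n]$.

For $i\ge1$, consider

$$g_i=(t,k_0+1-i)\in Z,\qquad h_i=(t,k_0+i)\notin Z.$$

A set that misses $g_i$ also misses $h_i$. If both pairs are slots, this follows from (B1) and $\kappa_{g_i}<\kappa_{h_i}$; otherwise it follows from our convention. The number of sets that contain $g_i$ and miss $h_i$ is therefore the difference of the two truncated counts, which is less than $4in/T$. Every other set disagrees with $Z$ at $g_i$ or at $h_i$, and a disagreement can occur only at an actual slot.

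Let $q=\lfloor|D|T/(8n)\rfloor$. For each $i\le q$ we have $4in/T\le|D|/2$. So at least $|D|/2$ of the sets $X_{-v}$ with $v\in D$ disagree with $Z$ at $g_i$ or $h_i$. Different values of $i$ and $t$ involve different slots. Hence

$$\sum_{v\in D}|X_{-v}\triangle Z|\ge\frac{Tq|D|}{2}.$$

Comparison with (6) gives $q\le6j+4\lambda$, and so $|D|<8(6j+4\lambda+1)n/T$. Summing over $u$ proves the lemma. □

**Lemma 8.** *Suppose that a state for the costs $c'$ is feasible on $H$ and has $y_v=p_v$ at every exposed vertex. Then it has at most $(\lambda+1)n/(2j)$ exposed vertices.*

**Proof.** Let $M$ be its matching and $R$ its set of exposed vertices. Let $f_t$ be the number of edges of $M$ that were violated in round $t$. By Lemma 3, $\sum_tf_t\le\lambda n/2$.

Fix $t$ and consider the components of $M\triangle M^t$. A vertex of $R$ is either exposed by $M^t$ or is an end of an alternating path. The other end of such a path lies in $R$ or is exposed by $M^t$. Since $M^t$ exposes at most $n/T$ vertices, at least $(|R|-n/T)/2$ of these disjoint paths have both ends in $R$. At most $f_t$ of them contain an edge of $M$ that was violated in round $t$. Call the others *good*.

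Let $P$ be a good path, with ends $u$ and $v$. Lemma 1, applied to the given state and the matching $M\triangle P$, yields

$$c'(P\cap M^t)-c'(P\cap M)\ge p_u+p_v .$$

The set $P\cap M^t$ lies in $H$ and has one more edge than $P\cap M$. Hence

$$c(P\cap M^t)-c(P\cap M)\ge p_u+p_v+\eta. \tag{7}$$

Now apply Lemma 1 to the state of round $t$ and the matching $M^t\triangle P$. No edge of $P\cap M$ is violated by that state, so

$$c(P\cap M)-c(P\cap M^t)\ge-y_u^t-y_v^t. \tag{8}$$

Adding (7) and (8) gives $y_u^t+y_v^t>p_u+p_v$. By (B3), for each of the $T$ slots $g$ of round $t$,

$$(y_u^t-\kappa_g)+(y_v^t-\kappa_{\bar g})>p_u+p_v .$$

At least one of the two terms on the left exceeds the corresponding cap. Thus every good path of round $t$ supplies at least $T$ triples $(w,t,k)$ such that $w$ is one of its ends and $y_w^t-\kappa_{t,k}>p_w$.

By (2), each vertex of $R$ occurs in at most $T^2/2-jT$ such triples over all rounds. Therefore

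$$|R|\Bigl(\frac{T^2}{2}-jT\Bigr)\ \ge\ T\sum_{t=1}^T\Bigl(\frac{|R|}{2}-\frac{n}{2T}-f_t\Bigr)\ \ge\ \frac{T^2|R|}{2}-\frac{T(\lambda+1)n}{2}.$$

This gives $j|R|\le(\lambda+1)n/2$. □

We can now prove the main result.

**Theorem 9.** *Let a graph with $n$ vertices and arbitrary real edge costs be given, and let additions, subtractions, comparisons and halvings of real numbers have unit cost. One can find a minimum cost perfect matching, or determine that no perfect matching exists,*

(a) *deterministically in $\tilde O(n^{35/12})$ time, and hence in $O(n^{2.917})$ time;*

(b) *in $\tilde O(n^{8/3})$ expected time, by a randomized algorithm whose answer is always correct.*

**Proof.** Make the reductions of Section 2.1 and run Algorithm 1. If the choice of $T$ below would give $T<4$, then $n$ is bounded and we use Edmonds' algorithm instead.

We first check correctness. The state of line 8 is feasible on $E$ for the costs $c'$, and it satisfies $y\le p^1$. After line 10 the state is feasible on $E_j\cup H$ and satisfies $y\le p^j$. For an edge $uv$ outside $E_j\cup H$,

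$$c'_{uv}=c_{uv}\ge p_u^j+p_v^j\ge y_u+y_v .$$

Since $z\ge0$, this edge is not violated either. So the state is again feasible on all of $E$. The caps and the sets $E_j$ are nondecreasing in $j$, so the hypotheses of Lemma 2(b) hold at the next level. Line 12 ends with a perfect matching in a state that is feasible on $E$. By Lemma 1 it is optimal for $c'$, and hence for $c$.

We next bound the time of lines 8–12. Level $j$ starts with at most $(\lambda+1)n/j$ exposed vertices. This is trivial for $j=1$, and otherwise it is Lemma 8 for the level $j/2$. The set $E_j\cup H$ can be listed in $O(n^2)$ time. By Lemma 7 and $|H|\le nT$, it has $\tilde O(jn^2/T)$ edges. By Lemma 2(b), the level costs

$$\tilde O\Bigl(\frac nj\cdot\frac{jn^2}{T}\Bigr)=\tilde O\Bigl(\frac{n^3}{T}\Bigr).$$

There are $O(\log n)$ levels. After the last one, Lemma 8 leaves at most $2(\lambda+1)n/T$ exposed vertices. So line 12 also costs $\tilde O(n^3/T)$.

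Suppose that a net has at most $\mu\ge n$ edges and is found in time $\tau$. By Lemmas 2(a) and 3, lines 3 and 4 take $\tilde O(\tau+n\mu)$ time per round. In line 5 all reduced costs are evaluated in $O(n^2)$ time, by traversing the forest of blossoms. Line 7 takes $\tilde O(nT^5+n^2)$ time by Lemma 6. The total is

$$\tilde O\Bigl(T\tau+Tn\mu+nT^5+\frac{n^3}{T}\Bigr). \tag{9}$$

For (a), let $T$ be the largest power of two with $T^{12}\beta^4\le n$, and use Lemma 4. Then $\mu=\tilde O(n^2/T^2)$ and $\tau=\tilde O(n^2T^{10})$. So (9) is

$$\tilde O\bigl(n^2T^{11}+n^3/T\bigr)=\tilde O(n^{35/12}).$$

For (b), let $T$ be the largest power of two with $T^3\le n$, and use the samples of Lemma 5. After line 4, check that at most $4|F_i|/T$ edges of each class $F_i$ are violated, and repeat lines 3 and 4 with new samples if not. This is the only property of the nets that the analysis uses, and the expected number of attempts per round is $O(1)$. Now $\mu=\tilde O(nT)$ and $\tau=\tilde O(n^2)$. So (9) is

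$$\tilde O\bigl(n^2T^2+nT^5+n^3/T\bigr)=\tilde O(n^{8/3}).\qquad\square$$

For rational costs, polynomially many additions, subtractions and halvings produce numbers of polynomial encoding length. The deterministic algorithm is therefore strongly polynomial.

## 5. Consequences

Standard reductions carry the bounds over to related problems.

**Corollary 10.** *In the model of Theorem 9, both of its time bounds hold for the following problems with arbitrary real data:*

(i) *the $n\times n$ assignment problem;*

(ii) *maximum weight matching in a graph with $n$ vertices;*

(iii) *minimum cost matching with a prescribed number $k$ of edges in a graph with $n$ vertices.*

**Proof.** Problem (i) is the case of a complete bipartite graph with $2n$ vertices. For (ii), add a vertex if $n$ is odd. Give each edge of positive weight the negative of its weight as its cost, and give every other pair the cost zero. Then discard the pairs of cost zero from an optimal perfect matching. For (iii), add $n-2k$ vertices and join each of them to all original vertices at cost zero. □

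Table 1 compares the bounds for general graphs.

**Table 1.** Running times for minimum cost perfect matching in general graphs

| Algorithm | Costs | Time | Type |
|---|---|---|---|
| Gabow [3], Lawler [4] | real | $O(n^3)$ | deterministic |
| Gabow [5] | real | $O(nm+n^2\log n)$ | deterministic |
| Duan et al. [7] | integers of magnitude at most $C$ | $O(m\sqrt n\log(nC))$ | deterministic |
| Theorem 9(a) | real | $\tilde O(n^{35/12})$ | deterministic |
| Theorem 9(b) | real | $\tilde O(n^{8/3})$ expected | randomized |

Up to logarithmic factors, Theorem 9 improves on [5] for $m>n^{23/12}$ in the deterministic case and for $m>n^{5/3}$ in the randomized case. It gives no improvement for sparser graphs. The results are asymptotic, and we have not implemented the algorithm. In particular, the hypothesis of Lemma 4 holds only for very large $n$.

## 6. Conclusions

The examples of [16] are worst cases for a particular pivoting method. We have shown that the problem itself has no cubic worst case: with arbitrary real costs, both the AP and weighted matching in general graphs can be solved deterministically in $O(n^{2.917})$ operations. The gain comes from using many exterior points together. Each of them may violate many edges, but their order statistics identify a sparse graph in which a dual feasible solution with few exposed vertices can be found. Two questions are left open by our method: whether its deterministic exponent can be brought down to the randomized one, and whether the bound $O(nm+n^2\log n)$ can be improved by a polynomial factor on sparse nonbipartite graphs with real costs.
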